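\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\VV}{\mathbb V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\row}{row}
\setlist[enumerate]{label=(\roman*),leftmargin=2em}

\title{Strict-Saddle Landscapes at the Degrees-of-Freedom Limit\\
in Low-Tubal-Rank Tensor Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

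\begin{document}
\maketitle

\begin{abstract}
A real $n_1\times n_2\times n_3$ tensor of tubal rank $r$ has
$d=r(n_1+n_2-r)n_3$ degrees of freedom. We construct a random sensing operator
with exactly $d$ measurements for which, almost surely, the balanced factorized
objective identifies any fixed target of uniform multi-rank and has only strict
saddles outside the solution orbit. No smaller number is possible. With at most
$4r(\min\{n_1,n_2\}-r)$ further measurements of small weight, we obtain a
coercive objective and a quantitative strict-saddle property on the whole factor
space, for every multi-rank profile. This overhead does not grow with $n_3$.
The construction couples the Fourier slices in a chain, and the proof uses their
complex structure to exclude local minima that come in from infinity.
\end{abstract}

\section{Introduction}

Low-rank structure allows a large array to be recovered from few linear
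measurements. Two sample sizes are relevant. One makes the array identifiable.
The other makes the nonconvex least-squares problem free of spurious local
minima. The first is essentially the number of degrees of freedom, while known
bounds on the second are larger by at least a constant factor. This paper asks
whether that factor is necessary.

We work with the t-product $*$ of \cite{kilmer}. Let
$\cX_\star\in\R^{n_1\times n_2\times n_3}$ have tubal rank $r$, and let $\cM$
be a linear map into $\R^m$. For factors $\cU$ and $\cV$ of width $r$, the
balanced objective is
\begin{equation}\label{eq:f}
f(\cU,\cV)=\frac12\|\cM(\cU*\cV^\ast-\cX_\star)\|_2^2
+\frac18\|\cU^\ast*\cU-\cV^\ast*\cV\|_F^2 .
\end{equation}
The balanced factorizations of $\cX_\star$ form a single t-orthogonal orbit
$\cS_\star$. We assume $n_1\ge n_2>r\ge1$ and put
\[
d_0:=r(n_1+n_2-r),\qquad d:=d_0n_3,\qquad \ell:=r(n_2-r)<d_0/2 .
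\]

Agyei-Kodie, Huang, Li and Liang \cite{source} proved that every critical point
of $f$ outside $\cS_\star$ is a strict saddle when $\cM$ has the tubal
restricted isometry property (t-RIP) of order $2r$ with $\delta<1/5$. They also
gave quantitative strict-saddle estimates that depend on the ranks of the
Fourier slices. Their hypothesis can be expensive. Their retinal imaging
experiment has size $28\times8\times28$ and $r=3$, and they observe that even
$\delta<1/2$ then requires $m\ge6272$, the number of entries. They mark
$d=2772$ in their plots only as a parameter count
\cite[Section~4.4]{source}. This raises our first question:
{\em how few measurements can support the same landscape?}

\vspace{0.1in}
\noindent{\bf A motivating example.}
Consider the scalar function
\[
\varphi_\tau(u,v)=|v-1|^2+|uv-1|^2+\tau|u-1|^2 .
\]
At $\tau=0$ it has as many equations as unknowns. The first equation determines
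$v$, and the second is then linear in $u$. Over $\R$, the only critical points
are the solution $(1,1)$ and the strict saddle $(-1,0)$. However, $\varphi_0$
stays bounded along $u=1/v$ as $v\to0$, so it is not coercive. Any $\tau>0$
restores coercivity. Over $\R$, a small $\tau$ also creates a spurious minimum
in $\{v<0\}$, because $\varphi_\tau\ge2$ on $\{v=0\}$ while
$\varphi_\tau(-\tau^{-1/3},-\tau^{1/3})\to1$. Over $\C$ this barrier is absent,
since $v$ can turn around the pole.

\vspace{0.1in}
A quantitative strict-saddle estimate must control the landscape at infinity.
The example therefore leads to a second question: {\em how many extra
measurements does that control cost?} Tubal tensors offer two advantages. All
but at most two of their Fourier slices are complex, and a sensing operator may
couple different slices. We let the measurements that determine one slice also
confine the preceding slices. Only the end of this chain and the real slices
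then need extra measurements.

For the imaging dimensions above and a uniform multi-rank, the result is a
benign landscape at $m=2772$ and a quantitative one at $m=2832$. By comparison,
t-RIP of order $6$ with any $\delta<1$ needs $m\ge6\cdot28\cdot28=4704$.

\subsection{Related work}

\noindent{\bf Landscapes under isometry conditions.}
Benign landscapes for matrix sensing were established under RIP in
\cite{bns,gjz}. McRae and Zhang \cite{mz} give the sharp RIP constant for
asymmetric factorizations. McRae \cite{mcrae} needs the upper isometry bound
only on the tangent space at the target. The tubal case is treated in
\cite{source}, with t-RIP supplied by \cite{trip}. For random ensembles, these
hypotheses are verified at an unspecified multiple of the degrees of freedom,
sometimes with a logarithmic factor. Those results apply to standard ensembles
and come with explicit estimates. We design the operator instead and minimize
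the number of measurements.

\vspace{0.1in}
\noindent{\bf Recovery from a minimal number of measurements.}
For a fixed or almost every low-rank matrix, one generic measurement beyond the
degrees of freedom gives identifiability \cite{enp,rwx}. Row and column sketches
allow recovery by linear algebra \cite{fcrp}. These works do not address the
landscape. For positive rank-one matrices, \cite{fs} excludes spurious minima
of a constrained $\ell_1$ loss under a connectivity condition on the observed
entries. We know of no earlier landscape theorem at the degrees of freedom for
general rank, even when $n_3=1$. Our chain is reminiscent of spatial coupling
in compressed sensing \cite{kmssz,djm}, although the analysis is unrelated.

\vspace{0.1in}
\noindent{\bf Genericity, complex variables and minima at infinity.}
Dimension counting for generic data was used for overparameterized semidefinite
programs in \cite{bvb}. The minimum modulus principle was applied to complex
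neural networks in \cite{liu}. Both ideas have counterparts in
Lemma~\ref{lem:levels}. Spurious minima at infinity are studied in \cite{jl}.
Our main new step, Lemma~\ref{lem:infinity}, shows that a weak confinement of
the complex slices does not turn the valleys at infinity into finite minima.

\subsection{Main contributions}

\begin{enumerate}
\item With exactly $d$ measurements, every second-order point of $f$ lies in
$\cS_\star$ (Theorem~\ref{thm:exact}). This holds almost surely for each target
whose real Fourier slices have rank $r$. There is no condition on the singular
values.

\item With at most $d+4\ell<(1+2/n_3)d$ measurements, $f$ is also coercive and
quantitatively strict saddle, for any prescribed multi-rank profile
(Theorem~\ref{thm:quant}). If the profile is unknown, fewer than $3d/2$
measurements suffice.

\item The count $d$ is optimal for uniform profiles, and no profile allows
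$m\le d/2$. A parity obstruction shows that stable recovery can require $m>d$
(Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and defines the operators.
Section~\ref{sec:main} proves the two landscape theorems and then the lower
bounds. Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

\subsection{Notation and Fourier blocks}

The discrete Fourier transform along the third mode turns the t-product into
slice-wise matrix multiplication. Let $\rho_k$ be the rank of the $k$-th Fourier
slice of $\cX_\star$, so that $r=\max_k\rho_k$. The multi-rank profile
$(\rho_k)$ is \emph{uniform} if $\rho_k=r$ for all $k$.

A real tensor is freely specified by its one or two self-conjugate slices and
by one slice from each conjugate pair. We call these the \emph{real} and the
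\emph{complex} slices. A \emph{block} is a tuple $X=(X_1,\dots,X_K)$ of such
slices over a common field $\F\in\{\R,\C\}$. Within a block we relabel the
target ranks as $\rho_1,\dots,\rho_K$, read matrix operations slice-wise, and
write
\[
X=UV^H,\qquad E=X-X_\star,\qquad B=U^HU-V^HV,\qquad
\VV=\{X:\rank X_j\le r\text{ for all }j\}.
\]
Fixing all the ranks defines a \emph{stratum} of $\VV$, which is a manifold over
$\F$. The top stratum has $\F$-dimension $Kd_0$. Our operators are direct sums
over blocks. Hence $f$ is a sum of block objectives in separate variables, each
with a balancing term $b=\sum_jc_j\|B_j\|^2$, where $c_j>0$.

Inner products are real parts of Frobenius inner products, $A^+$ is the
pseudoinverse, and $\row A$ is the row space. Constants $c,C,\eta>0$ may depend
on the dimensions, the target and the operator.

\begin{definition}
A \emph{second-order point} has zero gradient and positive semidefinite Hessian.
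The objective $f$ is \emph{benign} if all its second-order points lie in
$\cS_\star$. The operator $\cM$ is \emph{stable} at $\cX_\star$ if
$\|\cM(\cX-\cX_\star)\|\ge c\|\cX-\cX_\star\|$ for all $\cX$ of tubal rank at
most $r$. As in \cite{source}, $f$ is
\emph{$(\epsilon,\gamma,\zeta)$-strict saddle} if each $\cW=(\cU,\cV)$ satisfies
\[
\|\nabla f(\cW)\|\ge\epsilon\quad\text{or}\quad
\lambda_{\min}(\nabla^2f(\cW))\le-\gamma\quad\text{or}\quad
\dist(\cW,\cS_\star)\le\zeta .
\]
\end{definition}

Thus a benign $f$ has $\cS_\star$ as its set of global minimizers, and all its
other critical points are strict saddles. Let $\mathcal E$ and $\mathcal B$ be
the tensors with slices $E_k$ and $B_k$. We use two inequalities from
\cite[Lemmas~5 and~8 and the proof of Theorem~4]{source}, neither of which
involves $\cM$:
\begin{align}
\dist(\cW,\cS_\star)^2&\le C(\|\mathcal E\|+\|\mathcal B\|)
&&\text{for every profile},\label{eq:gram}\\
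\dist(\cW,\cS_\star)&\le C(\|\mathcal E\|+\|\mathcal B\|)
&&\text{for a uniform profile}.\label{eq:gramu}
\end{align}

\subsection{The sensing operators}

All matrices $A,A_j$ and all $\F$-linear maps $G,G_i,q$ below have independent
standard Gaussian entries over $\F$.

\paragraph{The chain map.}
On a block of $K$ slices, define $p=(p_1,\dots,p_{2K})$ by
\begin{equation}\label{eq:chain}
\begin{aligned}
p_{2j-1}(X)&=A_jX_j+G_{2j-1}(X_1,\dots,X_{j-1})\in\F^{\rho_j\times n_2},
\qquad A_j\in\F^{\rho_j\times n_1},\\
p_{2j}(X)&=G_{2j}(X_1,\dots,X_j)\in\F^{d_0-\rho_jn_2}.
\end{aligned}
\end{equation}
We call $p_i$ the $i$-th \emph{level}. Level $2j-1$ is empty if $\rho_j=0$.
The map $p$ takes values in $\F^{Kd_0}$. Regard this as a real vector space,
and let $H$ be an independent real symmetric positive definite matrix on it
whose law has a density. For $\F=\C$, let $q$ map the block to $\C^\ell$.

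\paragraph{The single-slice map.}
On one slice, take $A\in\F^{r\times n_1}$ and
$G:\F^{n_1\times n_2}\to\F^{r(n_1-r)+\ell}$, and use
\begin{equation}\label{eq:single}
X\longmapsto(AX,\ \sqrt\tau\,G(X)),\qquad 0<\tau\le1 .
\end{equation}
This map has $d_0+\ell$ coordinates and does not depend on the target rank.

\paragraph{The three operators.}
Each real slice is a separate block. A complex coordinate counts as two
measurements.
\begin{center}
\begin{tabular}{llll}
\hline
Operator & Each real slice & The complex slices & $m$\\
\hline
$\cM_0$ & $H^{1/2}p$ with $K=1$ & $H^{1/2}p$ on one block & $d$\\
$\cM_\tau$ & \eqref{eq:single} & $(H^{1/2}p,\sqrt\tau\,q)$ on one block
& at most $d+4\ell$\\
$\cM'_\tau$ & \eqref{eq:single} & \eqref{eq:single} on each slice
& $d+\ell n_3$\\
\hline
\end{tabular}
\end{center}
The laws of $\cM_0$ and $\cM_\tau$ use the multi-rank profile. The law of
$\cM'_\tau$ uses only the tubal rank.

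\subsection{Product-space geometry and genericity}

For a smooth function $g$ on a block, write $\tilde g(U,V)=g(UV^H)$ for its
\emph{lift} and put $S=\nabla g(X)$. A direction $\Delta=(\Delta_U,\Delta_V)$
gives $\dot X=\Delta_UV^H+U\Delta_V^H$ and
\begin{equation}\label{eq:hess}
D^2\tilde g[\Delta,\Delta]
=D^2g[\dot X,\dot X]+2\langle S,\Delta_U\Delta_V^H\rangle .
\end{equation}
The next lemma is standard for matrices; see \cite{hlb,llztw}.

\begin{lemma}\label{lem:lift}
\begin{enumerate}
\item The gradients $\nabla\tilde g$ and $\nabla b$ are orthogonal everywhere.
A second-order point of $\tilde g+b$ has $B=0$ and is a second-order point of
$\tilde g$.
\item At a second-order point of $\tilde g$, the product $X$ is a second-order
point of $g$ restricted to its stratum, and $S_j=0$ whenever $\rank X_j<r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The lift is invariant under $(U,V)\mapsto(Ue^Z,Ve^{-Z})$ for Hermitian $Z$.
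On slice $j$, $\nabla b$ is a positive multiple of $(U_jB_j,-V_jB_j)$, which is
tangent to this action. This proves orthogonality. At a critical point both
gradients vanish, so $UB=VB=0$ and hence $B^2=0$. Thus $B=0$.

Put $\Gamma=U^HU=V^HV$. By invariance, $(UZ,-VZ)$ lies in the Hessian kernel of
$\tilde g$. Adding it to $\Delta$ changes the first variation $\dot B$ by
$2(\Gamma Z+Z\Gamma)$. The compression of $\dot B$ to $\ker\Gamma$ is zero, so
some Hermitian $Z$ cancels $\dot B$. The Hessian of $\tilde g+b$ in the
corrected direction equals $D^2\tilde g[\Delta,\Delta]$, which is therefore
nonnegative.

(ii) A smooth curve in the stratum is locally of the form $L(t)XR(t)^H$ with
$L(0)=I$ and $R(0)=I$. It lifts to $(L(t)U,R(t)V)$, which gives the first claim.
If $\rank X_j<r$, then $U_j$ or $V_j$ has a unit null vector $a$, say $U_ja=0$.
Perturb only slice $j$, by
\begin{equation}\label{eq:escape}
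\Delta_U=\varepsilon\,xa^H,\qquad \Delta_V=\varepsilon^{-1}ya^H .
\end{equation}
Then $\dot X=O(\varepsilon)$, and \eqref{eq:hess} tends to
$2\langle S_j,xy^H\rangle$ as $\varepsilon\to0$. Since $x$ and $y$ are
arbitrary, $S_j=0$.
\end{proof}

We use the parametric transversality theorem in the following form. Suppose
that $\Phi(x,\theta)$ is smooth on an open set and that its derivative in
$\theta$ is onto. Then, for almost every $\theta$, the graph map
$x\mapsto(x,\Phi(x,\theta))$ is transverse to any prescribed submanifold. In
particular, it misses a submanifold whose codimension exceeds the dimension of
the $x$-space.

Applying this to the unit vectors in a semialgebraic cone gives a familiar
\emph{dimension count}. Suppose the cone has $\F$-dimension at most $k$, and
each of $k$ linear equations contains an independent Gaussian functional of a
component that is nonzero on the cone minus the origin. Then, almost surely,
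the equations have no nonzero solution in the cone.

For stratification, cylindrical decomposition and semialgebraic choice, see
\cite{bcr}. All exceptional sets below are semialgebraic, so Fubini's theorem
applies to them.

\section{Main Results}\label{sec:main}

\subsection{A Benign Landscape with Exactly $d$ Measurements}

\begin{theorem}\label{thm:exact}
Let $\cX_\star$ have tubal rank $r$, and suppose that its real Fourier slices
have rank $r$. With probability one, the objective \eqref{eq:f} with
$\cM=\cM_0$ is benign. In particular, there is a single operator with $m=d$
for which $f$ is benign for almost every target of uniform multi-rank $r$.
\end{theorem}

We first show that the chain map identifies the target. We then exclude
second-order points with nonzero residual, one level at a time.

\subsubsection{Identifiability}

\begin{lemma}\label{lem:ident}
Almost surely there are $\eta,C>0$ such that $\|E\|\le C\|p(E)\|$ whenever
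$X\in\VV$ and $\|p(E)\|\le\eta$.
\end{lemma}

\begin{proof}
Fix a slice $j$ and drop its index. Let $G'$ be the part of $G_{2j}$ that acts
on this slice. Almost surely $AX_\star$ has rank $\rho$. Then
$R=X_\star(AX_\star)^+$ satisfies $RAX_\star=X_\star$ and $AR=I_\rho$.
Consider the closed cone
\[
\mathcal C=\{Z:\ AZ=0,\ \dim(\row Z+\row(AX_\star))\le r\}.
\]
To specify an element, choose an $r$-dimensional space containing
$\row(AX_\star)$, and then a matrix with rows in that space and columns in
$\ker A$. Hence
\[
\dim_\F\mathcal C\le(r-\rho)(n_2-r)+r(n_1-\rho)=d_0-\rho n_2 .
\]
By the dimension count, $G'$ almost surely vanishes on $\mathcal C$ only at
the origin. By compactness, there are $c,\eta'>0$ such that
$\|G'(Z)\|\ge c\|Z\|$ whenever $AZ=0$ and $\dim(\row Z+\row Y)\le r$ for some
$Y$ within $\eta'$ of $AX_\star$.

If $\|AE\|\le\eta'$, this applies to $Y=AX$ and $Z=(I-RA)X=E-RAE$. It gives
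\[
\|E\|\le C(\|AE\|+\|G'(E)\|).
\]
By \eqref{eq:chain}, $A_jE_j$ and $G'(E_j)$ differ from $p_{2j-1}(E)$ and
$p_{2j}(E)$ by linear functions of $E_1,\dots,E_{j-1}$. Induction on $j$
completes the proof.
\end{proof}

\subsubsection{Negative curvature, level by level}

\begin{lemma}\label{lem:levels}
Suppose that $\F=\C$, or that $\F=\R$, $K=1$ and $\rho_1=r$. Put $z=p(E)$ and
$g(X)=\frac12\langle z,Hz\rangle$. For almost every $(p,H)$, every second-order
point of $\tilde g$ has $z=0$.
\end{lemma}

\begin{proof}
We prove the statement with $p$ truncated to its first $i$ levels and $H$ a
positive definite matrix of the corresponding size. We use induction on $i$.
The case $i=0$ is trivial, and empty levels can be skipped.

Write $z=(z',z'')$, where $z''$ is level $i$. Completing the square gives
\begin{equation}\label{eq:schur}
\langle z,Hz\rangle=\langle z',H'z'\rangle+\langle\Psi,H''\Psi\rangle,
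\qquad \Psi:=z''-\Lambda z'.
\end{equation}
Here $H',H''$ are positive definite, $\Lambda$ is an arbitrary real matrix, and
$H\mapsto(H',H'',\Lambda)$ is a diffeomorphism. Put
$\omega=Hz=(\omega',\omega'')$. Then $\omega''=H''\Psi$ and $S=p^\ast\omega$.
Suppose that $W$ is a second-order point with $z\ne0$. There are three cases.

\medskip\noindent\emph{Case 1: $\omega''=0$.}
Then $\Psi=0$ and $z'\ne0$. By \eqref{eq:schur}, $W$ is a critical point of the
lift $\tilde g'$ of $g'=\frac12\langle z',H'z'\rangle$. Partition the
semialgebraic set $\{\nabla\tilde g'=0,\ z'\ne0\}$ into finitely many
manifolds. These do not depend on $\Lambda$. Since $z'\ne0$, the derivative of
$\Psi$ in $\Lambda$ is onto. So, for almost every $\Lambda$, zero is a regular
value of $\Psi$ on each of the manifolds.

Let $\mathcal Z$ be the manifold containing $W$. Its tangent space lies in the
Hessian kernel of $\tilde g'$. By regularity, any direction $\Delta$ can be
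corrected by a vector in $T_W\mathcal Z$ so that $D\Psi$ vanishes on it. The
Hessian of $\tilde g$ in the corrected direction is
$D^2\tilde g'[\Delta,\Delta]$. Thus $W$ is a second-order point of $\tilde g'$
with $z'\ne0$, contrary to the induction hypothesis.

\medskip\noindent\emph{Case 2: $\omega''\ne0$ and $i=2j-1$.}
The slice $X_j$ enters $g$ only through $A_jX_j$. Since $A_j$ has full row
rank, $S_j=A_j^H\omega''\ne0$. Criticality in $V_j$ gives
$(\omega'')^HA_jU_j=0$. So the $\rho_j\times r$ matrix $A_jU_j$ has rank less
than $\rho_j\le r$, and it has a unit null vector $a$. The direction
\eqref{eq:escape} has $A_j\dot X_j=O(\varepsilon)$. Hence \eqref{eq:hess} tends
to $2\langle S_j,xy^H\rangle$, which is negative for suitable $x,y$. This is a
contradiction.

\medskip\noindent\emph{Case 3: $\omega''\ne0$ and $i=2j$.}
Only the first $j$ slices enter $g$. Fix a stratum $Y$ for these slices. On the
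open set where $\omega''\ne0$, the derivative of $S$ in the parameters
$(G_{2j},H)$ is onto. Indeed, given a variation $\dot G$ of $G_{2j}$, we can
choose a symmetric $\dot H$ with
\[
\dot Hz+H\bigl(0,\dot G(E)\bigr)=0,
\]
because $z\ne0$. Then $\dot\omega=0$, and $\dot S=\dot G^\ast\omega''$ is
arbitrary.

For almost every $(G_{2j},H)$, transversality now gives two facts about the
critical points of $g|_Y$ with $\omega''\ne0$. First, they are nondegenerate.
Second, they have $S_k\ne0$ for every $k\le j$. The second fact holds because
every slice has a nonzero normal space when $r<n_2$. Requiring both
$S\perp T_XY$ and $S_k=0$ therefore has codimension greater than $\dim Y$.

By Lemma~\ref{lem:lift}(ii), the slices $X_1,\dots,X_j$ all have rank $r$, and
the Hessian of $g|_Y$ at $X$ is positive definite. We show that this is
impossible.

If $\F=\C$, then $p:T_XY\to\C^{jd_0}$ is a complex-linear map between spaces of
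equal dimension. Its image is orthogonal to $\omega\ne0$, so it has a null
vector $\xi\ne0$. Take a holomorphic curve $X(s)$ in $Y$ with $X(0)=X$ and
$X'(0)=\xi$. Then $z(s)=z+s^2z_2+O(|s|^3)$ for some $z_2$, and
\[
g(X(s))=g(X)+\langle\omega,s^2z_2\rangle+O(|s|^3).
\]
The quadratic term changes sign under $s\mapsto\mathrm is$, so it is not
positive definite.

If $\F=\R$, consider $T_0=\{\Delta_UV^H:A_1\Delta_U=0\}$. This space has
dimension $r(n_1-r)$, which is the size of level $2$. Level $1$ vanishes on
$T_0$, so criticality gives $\omega''\perp G_2(T_0)$. Hence $p(\xi)=0$ for some
nonzero $\xi\in T_0$. For small $t$ the line $X+t\xi$ lies in $Y$, and $g$ is
constant on it. This again contradicts positive definiteness.
\end{proof}

\subsubsection{Proof of the exact-count theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A second-order point of $f$ is a second-order point of every block objective.
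On each block, Lemma~\ref{lem:lift}(i) gives $B=0$, Lemma~\ref{lem:levels}
gives $p(E)=0$, and Lemma~\ref{lem:ident} gives $E=0$. By \eqref{eq:gram}, the
point lies in $\cS_\star$. The last assertion follows from Fubini's theorem.
\end{proof}

\subsection{A Quantitative Landscape with $d+4\ell$ Measurements}

Theorem~\ref{thm:exact} gives no control at infinity. The next result supplies
that control and removes the assumption on the real slices.

\begin{theorem}\label{thm:quant}
Let $\cX_\star$ have tubal rank $r$ and any multi-rank profile. Let $\cM$ be
$\cM_\tau$ or $\cM'_\tau$. With probability one there is $\tau_0>0$ such that
the following hold for every $\tau\in(0,\tau_0)$.
\begin{enumerate}
\item The operator $\cM$ is stable at $\cX_\star$, and $f$ is coercive and
benign.
\item There are $\gamma,C>0$ such that $f$ is
$(\epsilon,\gamma,C\epsilon^{1/3})$-strict saddle for every $\epsilon>0$. For a
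uniform profile, $f$ is $(\epsilon,\gamma,C\epsilon)$-strict saddle for every
$\epsilon>0$.
\end{enumerate}
\end{theorem}

The proof follows hypothetical spurious points as $\tau\to0$. They can approach
the target, approach another finite point, or escape to infinity. We exclude
each possibility.

Write $M$ for the operator on one block and $g=\frac12\|M(E)\|^2$. At a critical
point of $\tilde g$, the direction $(U,0)$ gives
$\langle M(E),M(X)\rangle=0$. Consequently,
\begin{equation}\label{eq:energy}
\|M(E)\|\le\|M(X_\star)\|\qquad\text{at every critical point}.
\end{equation}
Also, $B_j=0$ implies that $\|U_j\|^2=\|V_j\|^2$ is the nuclear norm of $X_j$.
Balanced factors are therefore bounded whenever their product is.

\subsubsection{Stability and the neighborhood of the target}

\begin{lemma}\label{lem:stable}
Almost surely the following hold for all $X\in\VV$, both for $Z=X$ and for
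$Z=E$.
\begin{enumerate}
\item For the complex chain, $\|Z\|\le C(\|p(Z)\|+\|q(Z)\|)$.
\item For the single-slice map, $\|Z\|\le C(\|AZ\|+\|G(Z)\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $p(X)=0$ and $q(X)=0$, and let $X_j$ be the first nonzero
slice. Then $A_jX_j=0$. The elements of $\VV$ with $X_1=\dots=X_{j-1}=0$,
$X_j\ne0$ and $A_jX_j=0$ form a cone of complex dimension at most
\[
r(n_1-\rho_j)+r(n_2-r)+(K-j)d_0=(K-j+1)d_0-r\rho_j .
\]
The maps $p_{2j},\dots,p_{2K},q$ impose $(K-j+1)d_0-\rho_jn_2+\ell$ equations.
Each contains an independent Gaussian functional of $X_j$. Since
$\ell\ge\rho_j(n_2-r)$, the dimension count excludes such an $X$. Homogeneity
and compactness give the bound for $Z=X$.

For $Z=E$, use Lemma~\ref{lem:ident} if $\|p(E)\|\le\eta$. Otherwise the bound
for $X$ gives $\|E\|\le C(\|p(E)\|+\|q(E)\|+1)$, and $1\le\|p(E)\|/\eta$.

(ii) The cone $\{X\in\VV:AX=0\}$ has dimension at most $r(n_1-r)+\ell$. The
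dimension count gives the bound for $Z=X$. Almost surely
$\row(AX_\star)=\row X_\star$. With $R=X_\star(AX_\star)^+$ we then have
$E=(I-RA)X+RAE$. The first summand lies in $\VV$, and the bound for $E$ follows.
\end{proof}

\begin{lemma}\label{lem:local}
Let $P$ be the orthogonal projector onto the column space of $X_\star$, and put
\begin{equation}\label{eq:dir}
\Delta=\bigl((I-P)U,\ (X_\star^+E)^HV\bigr).
\end{equation}
For each block of $\cM_\tau$ or $\cM'_\tau$ there is $\eta>0$, independent of
$\tau\in(0,1]$, such that $D\tilde g[\Delta]\ge\frac12\|M(E)\|^2$ whenever
$\|E\|\le\eta$. In particular, $\tilde g$ has no critical point with
$0<\|E\|\le\eta$.
\end{lemma}

\begin{proof}
The first variation of $X$ is $(I-P)X+XX_\star^+E=E+EX_\star^+E$. It suffices
to show, for small $E$ and uniformly in $\tau$, that
\[
\|M(EX_\star^+E)\|\le C\|E\|\,\|M(E)\| .
\]
For the chain, the left side is at most $C\|E\|^2$, and
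Lemma~\ref{lem:ident} gives $\|E\|\le C\|M(E)\|$. For the single-slice map, the
left side is at most $C\|E\|(\|AE\|+\sqrt\tau\|E\|)$, and
Lemma~\ref{lem:stable}(ii) gives $\sqrt\tau\|E\|\le C\|M(E)\|$.
\end{proof}

\subsubsection{The single-slice map}

\begin{lemma}\label{lem:single}
For the map \eqref{eq:single}, almost surely and for all sufficiently small
$\tau>0$, every second-order point of $\tilde g$ with $B=0$ has $E=0$.
\end{lemma}

\begin{proof}
Suppose that there are such points with $E\ne0$ along a sequence $\tau\to0$.
By \eqref{eq:energy}, $AX$ is bounded. So $(I-\Pi)X$ is bounded, where $\Pi$
is the orthogonal projector onto $\ker A$. Criticality gives
\begin{equation}\label{eq:normal}
\langle G(E),G(\Delta_UV^H)\rangle=0\qquad\text{whenever }A\Delta_U=0 .
\end{equation}
Taking $\Delta_U=\Pi U$ yields $\|G(\Pi X)\|\le\|G(X_\star-(I-\Pi)X)\|$. By
Lemma~\ref{lem:stable}(ii), $\Pi X$ is bounded as well.

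A subsequence of the factors therefore converges. The limit satisfies
\eqref{eq:normal} and is a second-order point of the lift of
$\frac12\|AE\|^2$. The argument of Case~2 in Lemma~\ref{lem:levels}, with
$\omega''=AE$ and $r$ in place of $\rho_j$, shows that $AE=0$ at the limit.
There we have
\[
\row X_\star=\row(AX_\star)=\row(AX)\subseteq\row(V^H).
\]
Thus $E=\Delta_UV^H$ with $\Delta_U=E(V^H)^+$ and $A\Delta_U=0$. Now
\eqref{eq:normal} gives $G(E)=0$, and Lemma~\ref{lem:stable}(ii) gives $E=0$.
So $E\to0$ along the subsequence, which contradicts Lemma~\ref{lem:local}.
\end{proof}

\subsubsection{Excluding minima that come from infinity}

We need the semialgebraic case of Puiseux's theorem with parameters
\cite{paw}. We recall the proof for completeness.

\begin{lemma}\label{lem:puiseux}
Let $O$ be a nonempty open subset of a Euclidean space. Let $\phi(H,\tau)$ be a
semialgebraic map that is defined, for each $H\in O$, for all sufficiently small
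$\tau>0$. Then there are an open ball $O'\subseteq O$, positive integers
$N,\nu$, and $t_0>0$ such that $t^\nu\phi(H,t^N)$ is defined on
$O'\times(0,t_0)$ and extends analytically to $O'\times(-t_0,t_0)$.
\end{lemma}

\begin{proof}
By cylindrical decomposition, $\phi$ is defined and continuous on some set
$O'\times(0,\tau')$. Each coordinate of $\phi$ is a root of a squarefree
polynomial with coefficients in $\R[H,\tau]$. The product of all the leading
coefficients and discriminants has the form $\tau^aQ(H,\tau)$ with
$Q(\cdot,0)\not\equiv0$. Restrict to a complex polydisc around a point
$(H_0,0)$, with $H_0\in O'$, on which $Q$ has no zero. Off $\{\tau=0\}$ the
roots form finite coverings, which become trivial after a substitution
$\tau=t^N$. By continuity, each coordinate of $\phi$ follows one root. The
roots grow at most like a power of $1/|t|$, so Riemann's extension theorem
applies.
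\end{proof}

\begin{lemma}\label{lem:infinity}
On the complex block, put $z=p(E)$ and
\[
g_{H,\tau}(X)=\tfrac12\langle z,Hz\rangle+\tfrac\tau2\|q(E)\|^2 .
\]
For almost every $(p,q,H)$ and all sufficiently small $\tau>0$, every
second-order point of $\tilde g_{H,\tau}$ with $B=0$ has $E=0$.
\end{lemma}

\begin{proof}
Fix $p,q$ for which Lemmas~\ref{lem:ident} and~\ref{lem:stable} hold and
Lemma~\ref{lem:levels} holds for almost every $H$. Call $(H,\tau)$ \emph{bad}
if there is a second-order point with $B=0$ and $E\ne0$. This condition is
semialgebraic.

\medskip\noindent\emph{Step 1: an analytic family of spurious points.}
Suppose that a set of $H$ of positive measure has bad values of $\tau$
arbitrarily close to zero. This set is semialgebraic, so it contains an open
set. For each such $H$ the bad values of $\tau$ form a semialgebraic subset of
the line, so they include all sufficiently small $\tau>0$.

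Choose a spurious point semialgebraically in $(H,\tau)$. Apply
Lemma~\ref{lem:puiseux} to its product $X$ together with the ranks of the
slices. We obtain a family $X(H,t)$, with $\tau=t^N$, that lies in a single
stratum $Y$ and is analytic apart from a possible pole at $t=0$. By
Lemma~\ref{lem:lift}(ii), $X(H,t)$ is a second-order point of $g_{H,t^N}|_Y$.

\medskip\noindent\emph{Step 2: differentiating the critical value.}
Along the family, define
\[
v(H,t)=g_{H,t^N}(X(H,t)),\qquad u(H,t)=\tfrac12t^N\|q(E)\|^2 .
\]
View $z$ as a real vector. The derivatives of $X(H,t)$ are tangent to $Y$, so
by criticality they do not contribute to the derivatives of $v$. Thus
\begin{equation}\label{eq:envelope}
\nabla_Hv=\tfrac12zz^{\mathsf T},\qquad t\,\partial_tv=Nu,
\qquad\text{and hence}\qquad
t\,\partial_t(zz^{\mathsf T})=2N\,\nabla_Hu .
\end{equation}
Unless $u\equiv0$, write $u=t^\alpha u_0(H,t)$, where $\alpha\in\mathbb Z$,
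$u_0$ is analytic, and $u_0(\cdot,0)\not\equiv0$. Fix $H$ such that
Lemma~\ref{lem:levels} holds and, if $u\not\equiv0$, such that
$u_0(H,0)\ne0$.

\medskip\noindent\emph{Step 3: the family escapes to infinity.}
By \eqref{eq:energy}, $z$ and $v$ are bounded as $t\to0$. Hence $z$ is analytic
at $t=0$, with some value $z_0$. If $z_0=0$, then Lemma~\ref{lem:ident} gives
$E\to0$, contrary to Lemma~\ref{lem:local}. So $z_0\ne0$.

If $X$ were bounded, its balanced factors would accumulate at a second-order
point of $\tilde g_{H,0}$ with residual $z_0$. This contradicts
Lemma~\ref{lem:levels}. So $X$ is unbounded, and by
Lemma~\ref{lem:stable}(i) so is $q(E)$. Thus
\[
q(E)=t^{-\beta}(w_0+O(t)),\qquad w_0\ne0,\quad\beta\ge1 .
\]
In particular $u\not\equiv0$, and our choice of $H$ gives $\alpha=N-2\beta$.

Since $v$ is bounded, the second identity in \eqref{eq:envelope} forces
$\alpha>0$. The third gives $t\,\partial_t(zz^{\mathsf T})=O(t^\alpha)$.
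Because $\|\partial_t(zz^{\mathsf T})\|\ge\|z\|\,\|\partial_tz\|$ and
$z_0\ne0$, we conclude that
\begin{equation}\label{eq:zexp}
z=z_0+t^\alpha z_1+O(t^{\alpha+1})
\end{equation}
for some vector $z_1$, possibly zero.

\medskip\noindent\emph{Step 4: turning around the pole.}
The Laurent series of $X(t)=X(H,t)$ defines a holomorphic curve on a punctured
disc. Each minor of each slice either vanishes identically or has no zero in a
smaller punctured disc. So the curve stays in $Y$ for small complex $t\ne0$.
Since $p$ and $q$ are complex-linear, the expansions of $z$ and $q(E)$ remain
valid there.

For small real $t>0$ and complex $s$ near zero, put
\[
\psi_t(s)=t^{-\alpha}\Bigl[g_{H,t^N}\bigl(X(te^s)\bigr)
-\tfrac12\langle z_0,Hz_0\rangle\Bigr].
\]
The weight $t^N$ does not vary with $s$, so $s=0$ is a second-order point of
$\psi_t$. By \eqref{eq:zexp}, as $t\to0$ the function $\psi_t$ converges,
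together with its first two derivatives, to
\[
\psi(s)=\langle Hz_0,e^{\alpha s}z_1\rangle
+\tfrac12\|w_0\|^2e^{-2\beta\operatorname{Re}s}.
\]
Hence $s=0$ is a second-order point of $\psi$. Put
$\kappa=\langle Hz_0,z_1\rangle$. The first derivative in the real direction is
$\alpha\kappa-\beta\|w_0\|^2$. It vanishes, so $\kappa>0$. The second
derivative in the imaginary direction is then $-\alpha^2\kappa<0$, a
contradiction.
\end{proof}

\subsubsection{Proof of the quantitative landscape theorem}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Write $D=\dist(\cW,\cS_\star)$. Stability follows from
Lemma~\ref{lem:stable}. Together with \eqref{eq:gram}, it gives $f\ge cD^4$, so
$f$ is coercive. For small $\tau$, Lemmas~\ref{lem:lift}(i), \ref{lem:single}
and~\ref{lem:infinity} show that every second-order point has $\mathcal B=0$
and $\mathcal E=0$. This proves (i).

For (ii), fix $\tau$ and divide the factor space into three regions.

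\medskip\noindent\emph{Near $\cS_\star$.}
Here $\|\mathcal E\|\le CD$. Also, $I-P$ annihilates the left factor of every
point of $\cS_\star$. So the direction \eqref{eq:dir}, taken on all blocks, has
norm at most $CD$. By Lemma~\ref{lem:lift}(i), $\|\nabla f\|$ dominates the
gradient norm of each term of $f$. Lemma~\ref{lem:local} and stability
therefore give
\begin{equation}\label{eq:g1}
D\,\|\nabla f\|\ge c\|\mathcal E\|^2 .
\end{equation}
If $x$ is a unit eigenvector of $B_k$ with eigenvalue $\lambda$, then
$\|U_kx\|^2+\|V_kx\|^2\ge|\lambda|$. The balancing term thus gives
\begin{equation}\label{eq:g2}
\|\nabla f\|^2\ge c\sum_k\bigl(\|U_kB_k\|^2+\|V_kB_k\|^2\bigr)
\ge c\|\mathcal B\|^3 .
\end{equation}
By \eqref{eq:gram}, one of $\|\mathcal E\|$ and $\|\mathcal B\|$ is at least
$cD^2$. In either case $\|\nabla f\|\ge cD^3$.

For a uniform profile, $U_k^HU_k\succeq cI$ near $\cS_\star$. Then
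\eqref{eq:g2} improves to $\|\nabla f\|\ge c\|\mathcal B\|$. Combining this
with \eqref{eq:g1} and \eqref{eq:gramu} gives $\|\nabla f\|\ge cD$.

\medskip\noindent\emph{Near infinity.}
Since $f\ge cD^4$, the homogeneous quartic part $f_4$ of $f$ satisfies
$f_4\ge c\|\cW\|^4$. Euler's identity gives
$\langle\nabla f,\cW\rangle=4f_4+O(\|\cW\|^2)$. So
$\|\nabla f\|\ge c\max\{D,D^3\}$ when $\|\cW\|$ is large.

\medskip\noindent\emph{The remaining compact region.}
This region is disjoint from $\cS_\star$. By (i), the continuous function
$\max\{\|\nabla f\|,-\lambda_{\min}(\nabla^2f)\}$ has a positive minimum
$\gamma$ on it.

\medskip
Consequently, every point with $\lambda_{\min}(\nabla^2f)>-\gamma$ satisfies
$\|\nabla f\|\ge cD^3$, and satisfies $\|\nabla f\|\ge cD$ if the profile is
uniform. This proves (ii).
\end{proof}

\begin{remark}
Under Theorem~\ref{thm:quant}, gradient flow recovers $\cX_\star$ from almost
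every initialization. Indeed, $f$ is a coercive polynomial, so each trajectory
converges to a critical point by \L{}ojasiewicz's theorem. The center-stable
manifold argument of \cite{lee}, applied to the time-one map, shows that the
strict saddles attract only a null set.
\end{remark}

\subsection{Lower Bounds}

The following bounds hold for every real linear operator.

\begin{theorem}\label{thm:lower}
Let $\cM$ have $m$ measurements.
\begin{enumerate}
\item If $f$ is benign for a set of positive measure of targets with uniform
multi-rank $r$, then $m\ge d$. The same bound holds for a random operator that
succeeds with positive probability on each such target.
\item If $f$ is benign for even one target of tubal rank $r$, then
$m\ge rn_1n_3>d/2$. If $\cM$ is stable at a target with profile $(\rho_k)$,
then
\[
m\ge d-(n_2-r)\sum_{k=1}^{n_3}(r-\rho_k).
\]
\item Suppose that the variety of complex $n_1\times n_2$ matrices of rank at
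most $r$ has even degree, as it does when $r=1$ and $n_1=n_2$. If $\cM$ is
stable at a target with uniform multi-rank $r$, then $m\ge d+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This is the usual dimension argument; compare \cite{rwx}. The targets form
a real analytic manifold of dimension $d$. Outside a null set, the restriction
of $\cM$ to this manifold has locally constant rank. If $m<d$, its fibers there
have positive dimension, so $f$ has global minimizers outside $\cS_\star$. The
statement on random operators follows from Fubini's theorem.

(ii) Factor each Fourier slice of the target as $U_kV_k^H$, conjugate
symmetrically, with $\rank V_k=r$ and $\rank U_k=\rho_k$. The tensors with
slices $\Delta_{U,k}V_k^H$ form a real linear space of dimension $rn_1n_3$.
This space contains the target and consists of tensors of tubal rank at most
$r$. So $\cM$ is injective on it if $f$ is benign. Stability forces injectivity
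on the larger space of first variations
$\Delta_{U,k}V_k^H+U_k\Delta_{V,k}^H$. Its real dimension is
$\sum_k(rn_1+\rho_k(n_2-r))$, which is the stated bound.

(iii) By (ii), it suffices to exclude $m=d$. Let $\mu$ be the degree in the
statement. For $r=1$ and $n_1=n_2=n$ it is $\binom{2n-2}{n-1}$, which is even.
The complex tensors of tubal rank at most $r$ form a product of $n_3$
determinantal varieties. This product has dimension $d$ and degree $\mu^{n_3}$.
It is invariant under entrywise conjugation and is smooth at $\cX_\star$.

By the theorems of Bertini and B\'ezout, a general affine space of codimension
$d$ through $\cX_\star$ meets it in exactly $\mu^{n_3}$ points. Stability is an
open condition on $\cM$, and real operators are Zariski dense. We may therefore
assume that $\{\cX:\cM(\cX)=\cM(\cX_\star)\}$ is such a general space. Nonreal
intersection points occur in conjugate pairs, so the number of real ones is
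even. There is thus a real solution other than $\cX_\star$, which contradicts
stability.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For uniform multi-rank, the least number of measurements that gives a benign
balanced objective for almost every target is exactly the number $d$ of degrees
of freedom. Coercivity and quantitative strict-saddle estimates cost at most
$4r(n_2-r)$ further measurements, however many Fourier slices there are. The
same count serves every multi-rank profile, and no profile can reduce it to
$d/2$ while the factor width remains $r$.

These results have limits. The operators are designed, and we make no claim
about unstructured Gaussian measurements at these counts. The guarantees hold
for each fixed target, not for all targets at once. In
Theorem~\ref{thm:quant}, the quantities $\tau_0$, $\gamma$ and $C$ depend on
the target and on the draw, and we have no explicit bounds for them. We
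therefore make no claim about running time. It remains open to obtain
polynomial bounds on these quantities, to determine the least additive overhead
for stability, and to find the exact count for nonuniform profiles.

\end{document}
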